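\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\epsilon}

\title{Multiple-Source Adaptation from\\ Logarithmically Many Labels per Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $p$ predictors, each with loss at most $\e$ on its own source domain, some distribution-weighted combination of them has loss at most $\e+\delta$ on every mixture of the sources. The weight vector of this combination is a fixed point that depends on the distribution of the labels. We show that it can be learned from very few labels. For the squared loss, a learner that knows only the input marginals finds such a vector, with constant confidence, from an expected total of $O(p\log p\cdot\delta^{-1}\log^2(2/\delta))$ labeled examples. For general convex Lipschitz losses, $\delta^{-1}$ becomes $\delta^{-2}$. Uniform convergence needs order $p^2$ examples even for constant $\delta$. Both of our bounds are optimal up to the factor $\log^2(2/\delta)$, even among learners that may return any predictor. The procedure is not computationally efficient, but an average of distribution-weighted combinations attains the optimal order in polynomial time. We also treat arbitrary targets and sources with distinct conditional distributions.
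\end{abstract}

\section{Introduction}

Predictors are often trained separately on several populations, such as hospitals or product categories, and then deployed on a population that mixes them in unknown proportions. Unlabeled data from the sources is usually plentiful. Labels are expensive, and those used for training may no longer be available.

\citet{MMR08,MMR09} formalized this \emph{multiple-source adaptation} problem and introduced the distribution-weighted combination $h_z^\eta$, indexed by a vector $z$ in the simplex. The main theorem of \citet[Theorem 3]{HMZ17} extends their guarantee to stochastic labels: if each of the $p$ source predictors has loss at most $\e$ on its domain, then some $h_z^\eta$ has loss at most $\e+\delta$ on all mixtures. The vector $z$ is a Brouwer fixed point defined by the joint distributions of inputs and labels. Variants of the theorem allow estimated distributions that are accurate in R\'enyi divergence \citep{HMZ17,HMZ18}, and \citet{CMSZ21} analyze the unlabeled data needed to estimate the weights. These results do not bound the number of \emph{labels} needed to find $z$.

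The standard answer comes from uniform convergence. For real-valued predictions the family $\{h_z^\eta\}_z$ has pseudo-dimension at most $p$, which gives $\widetilde O(p/\delta^2)$ labels per source for Lipschitz losses, and $\widetilde O(p^2/\delta^2)$ in total. Later methods leave this family. Multi-distribution learning \citep{HJZ22,Peng24,ZZCDL24} handles a class of dimension $d$ with $\widetilde O((d+p)/\delta^2)$ examples by returning a mixture of hypotheses. For learners that must return one member of the class, \citet{ZZCDL24} prove a worst-case lower bound of $\Omega(dp/\delta^2)$, which again suggests $p^2$ here. \citet{DMMM25} learn a router whose regret on any mixture is bounded by the source regrets and a concentration term, and \citet{CMZ26} study robust gates for generative models. \citet{ZMF26} give a convex program that uses only domain-level risks. Their guarantee exceeds $\e$ by an instance-dependent term.

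Our first contribution is to show that the quadratic cost can be avoided with no change in the predictor or the guarantee. A single vector $z$ can be learned from $O(\log p)$ labels per source on average, at the rate $\widetilde O(1/\delta)$ for the squared loss and $\widetilde O(1/\delta^2)$ for general convex losses (Theorem~\ref{th:main}). We learn a model of the labels and solve the fixed-point problem for that model. The model may be far from the truth. It only has to predict correctly the $p$ losses of its own fixed point, and the main technical step is to achieve this circular requirement without overfitting.

Our second contribution is a pair of lower bounds, valid for all learners, which match these upper bounds up to a factor that does not depend on $p$ (Theorem~\ref{th:lower}). For learners that may average several combinations, they are tight up to a constant (Proposition~\ref{prop:avg}).

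\section{Problem set-up}

As in \citet{HMZ17}, the input space $\cX$ and the label space $\cY$ are finite. There are $p\ge2$ distributions $\D_1,\dots,\D_p$ on $\cX\times\cY$, with marginals $\D_k(x)$. Except in Section~\ref{sec:distinct}, they share one conditional distribution of $y$ given $x$. The source predictors $h_k\colon\cX\to\cA$ take values in a compact convex subset $\cA$ of a Euclidean space. The loss $L\colon\cA\times\cY\to\R_+$ is convex and continuous in its first argument, and $\cL(\D,h)=\E_{(x,y)\sim\D}L(h(x),y)$. For $\lambda$ in the simplex $\Delta\subset\R^p$, let $\D_\lambda=\sum_k\lambda_k\D_k$.

The learner knows the predictors and the marginals, but not the conditional distribution. At each step it may choose a source and draw an independent labeled example from it. This is the on-demand model of \citet{HJZ22}.

We fix the scale of the loss by writing
\begin{equation}\label{eq:factor}
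L(a,y)=\phi(a)\cdot\psi(y),\qquad |\phi(a)|\le\tfrac12,\qquad |\psi(y)|\le1,
\end{equation}
where $\phi,\psi$ take values in some $\R^d$, $\phi$ is continuous, and $|\cdot|$ is the Euclidean norm. Every loss has this form after division by $2\sqrt{|\cY|}\max L$: take the $\psi(y)$ to be the standard basis vectors. For regression losses a constant suffices. Suppose that $\cY=\{y_0<\dots<y_r\}\subset[0,1]$, and that $L$ is bounded by $M$ and $\Lambda$-Lipschitz in $y$. Then $L(a,y)=\phi_0(a)\cdot\psi(y)$ with
\[
\psi(y)=\frac1{\sqrt2}\Big(1,\ \big(\sqrt{y_i-y_{i-1}}\,1_{y\ge y_i}\big)_{i=1}^r\Big),\quad
\phi_0(a)=\sqrt2\Big(L(a,y_0),\ \Big(\frac{L(a,y_i)-L(a,y_{i-1})}{\sqrt{y_i-y_{i-1}}}\Big)_{i=1}^r\Big),
\]
and $|\phi_0(a)|^2\le2(M^2+\Lambda^2)$.

We say that $L$ has \emph{curvature} $\sigma\in[0,1]$ if, for all $w\in\Delta$, $a_1,\dots,a_p\in\cA$ and $y\in\cY$, the point $\bar a=\sum_kw_ka_k$ satisfies
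\begin{equation}\label{eq:curv}
\sum_kw_k\Big[L(\bar a,y)-L(a_k,y)+\sigma|\phi(\bar a)-\phi(a_k)|^2\Big]\le0 .
\end{equation}
Every convex loss has curvature $0$. For the squared loss with $\cY\subset\cA=[0,1]$, the formula above gives $|\phi_0(a)|^2\le10$ and $|\phi_0(a)-\phi_0(a')|^2\le16(a-a')^2$. Moreover, $\sum_kw_k[L(\bar a,y)-L(a_k,y)]=-\sum_kw_k(\bar a-a_k)^2$. Hence the squared loss divided by $2\sqrt{10}$ satisfies \eqref{eq:factor} and has curvature $1/3$.

Let $K$ be the convex hull of $\psi(\cY)$. A \emph{model} is a function $c\colon\cX\to K$. The true model is $f(x)=\E[\psi(y)\mid x]$, chosen arbitrarily in $K$ where no source has mass. For functions $q,q'\colon\cX\to\R^d$, let $\langle q,q'\rangle_k=\E_{x\sim\D_k}[q(x)\cdot q'(x)]$ and $\|q\|_k^2=\langle q,q\rangle_k$. Without a subscript, $\|\cdot\|$ refers to $\bar\D=\frac1p\sum_k\D_k$. Logarithms are natural. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

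\section{Theoretical analysis}

We first state the guarantee for mixture targets (Section~\ref{sec:mixture}). We then extend it to arbitrary targets (Section~\ref{sec:arbitrary}) and to distinct conditional distributions (Section~\ref{sec:distinct}), and give lower bounds (Section~\ref{sec:lower}).

\subsection{Mixture target distribution}\label{sec:mixture}

Let $U$ be the uniform distribution on $\cX$. For $z\in\Delta$ and $\eta>0$, the distribution-weighted combination is
\[
h_z^\eta(x)=\sum_kw_k^z(x)h_k(x),\qquad
w_k^z(x)=\frac{z_k\D_k(x)+\eta U(x)/p}{\sum_jz_j\D_j(x)+\eta U(x)} .
\]
Clearing the denominator and summing over $x$ shows that, for functions $F_k\colon\cX\to[-B,\infty)$,
\begin{equation}\label{eq:smooth}
\sum_kw_k^z(x)F_k(x)\le0\ \text{ for all }x\quad\Longrightarrow\quad\sum_kz_k\E_{x\sim\D_k}F_k(x)\le\eta B .
\end{equation}
Put $q_k^z(x)=\phi(h_z^\eta(x))-\phi(h_k(x))$. Then $|q_k^z(x)|\le1$ and
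\begin{equation}\label{eq:excess}
\cL(\D_k,h_z^\eta)-\cL(\D_k,h_k)=\langle q_k^z,f\rangle_k .
\end{equation}
The next lemma is the fixed-point argument of \citet{MMR08} and \citet{HMZ17}, applied to an arbitrary model and with the curvature term retained.

\begin{lemma}\label{lem:fixed}
(i) For every continuous $F\colon\Delta\to\R^p$ there is $z\in\Delta$ with $F_k(z)\le\sum_jz_jF_j(z)$ for all $k$.

(ii) For every model $c$ and every $z\in\Delta$, $\sum_kz_k\big[\langle q_k^z,c\rangle_k+\sigma\|q_k^z\|_k^2\big]\le\eta$.

(iii) For every model $c$ there is $z=z(c)\in\Delta$ with $\langle q_k^z,c\rangle_k+\sigma\|q_k^z\|_k^2\le\eta$ for all $k$.
\end{lemma}

\begin{proof}
(i) By Brouwer's theorem, some $z$ equals the Euclidean projection of $z+F(z)$ onto $\Delta$. Then $F(z)\cdot(z'-z)\le0$ for all $z'\in\Delta$. Take $z'$ to be a vertex.

(ii) Let $F_k(x)=q_k^z(x)\cdot c(x)+\sigma|q_k^z(x)|^2\ge-1$. Since $c(x)$ is a convex combination of the $\psi(y)$, \eqref{eq:curv} gives $\sum_kw_k^z(x)F_k(x)\le0$. Apply \eqref{eq:smooth}.

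(iii) The brackets in (ii) are continuous in $z$, so (i) applies to them.
\end{proof}

Taking $c=f$ recovers the existence theorem. Our main result removes the need to know $f$.

\begin{theorem}\label{th:main}
Let $L$ satisfy \eqref{eq:factor} and have curvature $\sigma$. Let $\delta\in(0,1]$, $\beta\in(0,1/2]$ and $\eta=\delta/3$. There is a learner that, for every conditional distribution, draws in expectation at most
\[
C\,\frac{p\log(p/\beta)}{\delta(\sigma+\delta)}\,\log^2\frac2\delta
\]
labeled examples in total and returns $z\in\Delta$ such that, with probability at least $1-\beta$,
\[
\cL(\D_\lambda,h_z^\eta)\le\sum_k\lambda_k\cL(\D_k,h_k)+\delta\qquad\text{for all }\lambda\in\Delta .
\]
In particular, if $\cL(\D_k,h_k)\le\e$ for all $k$, the loss on every mixture is at most $\e+\delta$.
\end{theorem}

The bound does not depend on $|\cX|$, and the learner need not know $\e$. For the squared loss and other bounded Lipschitz losses it does not depend on $|\cY|$ either. The theorem follows from the next result, which is proved in Section~\ref{sec:alg}. It produces a model that passes $p$ tests, where the tests may depend on the model in any way.

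\begin{theorem}\label{th:tests}
For each model $c$ and each $k\in[p]$, let $Q_k(c)\colon\cX\to\R^d$ be a function with values in the unit ball. The maps $Q_k$ are arbitrary and known to the learner. Let $\theta,\delta\in(0,1]$ and $\beta\in(0,1/2]$. There is a learner that draws in expectation at most
$C\frac{p\log(p/\beta)}{\theta\delta}\log^2\frac{2}{\theta\delta}$
examples and returns a model $c$ such that, with probability at least $1-\beta$,
\begin{equation}\label{eq:goal}
\langle Q_k(c),f-c\rangle_k\le\theta\|Q_k(c)\|_k^2+\delta\qquad\text{for all }k\in[p].
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a choice of $z(c)$ for each $c$ in Lemma~\ref{lem:fixed}(iii). Apply Theorem~\ref{th:tests} with $Q_k(c)=q_k^{z(c)}$, accuracy $\delta/3$ and $\theta=\max(\sigma,\delta/3)\ge(\sigma+\delta)/4$. Return $z=z(c)$. The number of examples is as stated. By \eqref{eq:excess} and \eqref{eq:goal},
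\[
\cL(\D_k,h_z^\eta)-\cL(\D_k,h_k)=\langle q_k^z,c\rangle_k+\langle q_k^z,f-c\rangle_k
\le\eta+(\theta-\sigma)\|q_k^z\|_k^2+\frac\delta3\le\delta .
\]
Average over $k$ with weights $\lambda_k$.
\end{proof}

\subsection{Arbitrary target distribution}\label{sec:arbitrary}

For $\alpha>1$, let $\mathsf d_\alpha(\D\,\|\,\D')=\big[\sum_{x,y}\D(x,y)^\alpha/\D'(x,y)^{\alpha-1}\big]^{1/(\alpha-1)}$. If $L\le M$, H\"older's inequality gives $\cL(\D,h)\le[\mathsf d_\alpha(\D\,\|\,\D')\cL(\D',h)]^{(\alpha-1)/\alpha}M^{1/\alpha}$ for every $h$ \citep[proof of Theorem 4]{HMZ17}. Taking $\D'=\D_\lambda$ shows that the learned vector also inherits the R\'enyi guarantee.

\begin{corollary}
If $L\le M$, then on the event of Theorem~\ref{th:main}, for all distributions $\D_T$, all $\lambda\in\Delta$ and all $\alpha>1$,
\[
\cL(\D_T,h_z^\eta)\le\Big[\Big(\sum_k\lambda_k\cL(\D_k,h_k)+\delta\Big)\mathsf d_\alpha(\D_T\,\|\,\D_\lambda)\Big]^{\frac{\alpha-1}\alpha}M^{\frac1\alpha}.
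\]
\end{corollary}

\subsection{Distinct conditional distributions}\label{sec:distinct}

For the squared loss we can drop the assumption of a common conditional distribution. Let $\mu_k(x)=\E_{\D_k}[y\mid x]$, chosen arbitrarily in $[0,1]$ off the support of $\D_k$.

\begin{theorem}\label{th:distinct}
Let $L(a,y)=(a-y)^2$ with $\cY\subset\cA=[0,1]$, and let the $\D_k$ be arbitrary distributions with known marginals. Let $\delta\in(0,1]$, $\beta\in(0,1/2]$ and $\eta=\delta/4$. There is a learner that draws in expectation at most $Cp\log(p/\beta)\delta^{-2}\log^2(2/\delta)$ examples and returns $z$ such that, with probability at least $1-\beta$, for all $\lambda\in\Delta$,
\[
\cL(\D_\lambda,h_z^\eta)\le\min_{g\colon\cX\to[0,1]}\ \max_k\Big[\cL(\D_k,h_k)+\E_{x\sim\D_k}\big(g(x)-\mu_k(x)\big)^2\Big]+\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app}. When the $\mu_k$ agree, the right side is $\max_k\cL(\D_k,h_k)+\delta$. When $h_k=\mu_k$, the bracket equals $\cL(\D_k,g)$, so the learned combination is within $\delta$ of the minimax risk over all predictors.

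\subsection{Lower bounds}\label{sec:lower}

The following bounds hold for the guarantee $\e+\delta$ itself, with $\e$ known and no restriction on the form of the output.

\begin{theorem}\label{th:lower}
There are absolute constants $p_0$ and $c_0>0$ with the following property. Let $p\ge p_0$, $0<\delta\le1/256$, $0<\beta\le1/4$, $\cY=\{0,1\}$ and $\cA=[0,1]$. Let $L$ be the squared loss or the absolute loss. There exist marginals, source predictors, a number $\e$, and a finite family of conditional distributions under each of which $\cL(\D_k,h_k)=\e$ for all $k$, such that the following holds. Suppose that a learner, under each member of the family, returns $h\colon\cX\to[0,1]$ with $\max_k\cL(\D_k,h)\le\e+\delta$ with probability at least $1-\beta$. Then under some member its expected number of examples is at least
\[
c_0\,\frac{p\log(p/\beta)}{\delta}\quad\text{(squared loss)},\qquad
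c_0\,\frac{p\log(p/\beta)}{\delta^2}\quad\text{(absolute loss)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Thus Theorem~\ref{th:main} has the optimal dependence on $p$ and $\beta$, and the optimal exponent of $\delta$ in both regimes.

A simple example shows that uniform convergence cannot give Theorem~\ref{th:main}. Take the squared loss, $\cX=\{0,\dots,p-1\}$, $y\equiv0$, and a small $\e>0$. Let $\D_p$ be uniform on $\{1,\dots,p-1\}$, with $h_p\equiv0$. For $j<p$, let $\D_j$ have mass $\e$ at $j$ and $1-\e$ at $0$, with $h_j(x)=1_{x=j}$. Draw $n\le(p-1)/2$ examples per source. With probability at least $1-pn\e$, the sources $j<p$ yield only $x=0$. Let $B$ be the set of points of $\{1,\dots,p-1\}$ not drawn from $\D_p$. Put $z_p=\e^2$ and spread the remaining weight evenly over the sources in $B$. As $\eta\to0$, all $p$ empirical losses of $h_z^\eta$ tend to $0$. On $B$, however, $h_z^\eta$ tends to a value of at least $(1-\e^2)/(1-\e^2+\e)$, so its true loss on $\D_p$ is at least $1/2-O(\e)$ in the limit. A vector can therefore look optimal on $\Omega(p^2)$ examples and still have constant excess loss.

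\section{Algorithm}\label{sec:alg}

We now prove Theorem~\ref{th:tests}. A model that fails a test can be moved closer to $f$, as in multiaccuracy boosting \citep{HKRR18}. Acting optimally for a model that passes suitable tests is the idea of outcome indistinguishability \citep{DKRRY21,GHKRW23}. \citet{NR26} obtain optimal sample bounds for deterministic predictors against finite families of tests that depend on $x$ and on the prediction at $x$. Our tests depend on the entire model, through a fixed point that may be discontinuous in it.

Boosting alone may make order $p/(\theta\delta)$ corrections, and we cannot afford fresh data for each. We therefore use two stages. The first finds a model from which no long sequence of useful corrections exists. The second makes the few corrections that remain. The first stage uses Gibbs posteriors \citep{Catoni07} and replace-one stability \citep{BE02}. Its recursion is similar in spirit to recursive regularization in convex optimization \citep{FSSSSW19}.

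\subsection{Corrections and their potential}

Let $\pi_k(x)=\D_k(x)/\sum_j\D_j(x)$, with $0/0=0$, and let $\Pi_K$ be the Euclidean projection onto $K$. The $k$th \emph{correction} of a model $c$ is
\[
c^k(x)=\Pi_K\big(c(x)+\theta\pi_k(x)Q_k(c)(x)\big).
\]
Write $e_k(c)=\langle Q_k(c),f-c\rangle_k$ and $v_k(c)=\|Q_k(c)\|_k^2$. Projection does not increase the distance to $f(x)\in K$. Since $\bar\D(x)\pi_k(x)=\D_k(x)/p$ and $\pi_k\le1$, expanding the square gives
\begin{equation}\label{eq:gain}
\|c-f\|^2-\|c^k-f\|^2\ge\frac\theta p\big(2e_k(c)-\theta v_k(c)\big).
\end{equation}

We need to compose corrections, and also to go halfway along a composition. Let $\cW$ be the set of words with balanced parentheses over the alphabet consisting of $1,\dots,p$ and the two parentheses, including the empty word $\emptyset$. Let $\bar u$ be the word $u$ enclosed in a pair of parentheses. Each word is uniquely a concatenation of letters from $[p]$ and words of the form $\bar u$. So the rules
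\[
c^\emptyset=c,\qquad c^{uu'}=(c^u)^{u'},\qquad c^{\bar u}=\tfrac12(c+c^u)
\]
define a model $c^u$ for every $u\in\cW$. No labels are needed to compute it.

Let $\ell(u)$ be the length of $u$, and put $b=\log(2p+4)$ and $\nu(u)=e^{-b\ell(u)}$. The words of length $j$ have total weight at most $2^{-j}$. Define the gain of a word and the potential of a model by
\[
G_c(u)=\|c-f\|^2-\|c^u-f\|^2,\qquad V_\tau(c)=\log\sum_{u\in\cW}\nu(u)e^{\tau G_c(u)} .
\]
Since $G_c(\emptyset)=0$ and $|G_c|\le4$, we have $0\le V_\tau(c)\le4\tau+\log2$. A small potential means that no word gains much more than $b/\tau$ per letter.

\subsection{First stage: halving the potential}

For an example $\omega=(x,y)$, let $g_u(\omega)=|c(x)-\psi(y)|^2-|c^u(x)-\psi(y)|^2$. A \emph{Gibbs step} from $c$ with parameters $(\tau,m)$ draws $S=(\omega_1,\dots,\omega_m)\sim\bar\D^m$ and sets $\widehat G(u)=\frac1m\sum_ig_u(\omega_i)$. It then draws a word $u$ from the distribution $\rho_S(u)\propto\nu(u)e^{\tau\widehat G(u)}$ and returns $c^u$.

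\begin{lemma}\label{lem:half}
Let $\tau\ge1$, $\gamma\in(0,1]$ and $m\ge640\tau/\gamma$. A Gibbs step from any fixed model $c$ satisfies
\[
\E V_\tau(c^u)\le\tfrac12V_{(1+\gamma)\tau}(c)+2b+2\log(14\tau).
\]
\end{lemma}

\begin{proof}
Write $G=G_c$, $V=V_\tau(c)$, $V'=V_{(1+\gamma)\tau}(c)$ and $d(u)=\|c^u-c\|^2$. With expectations over both $S$ and $u$, put
\[
\Gamma=\tau\E G(u),\qquad A=\tau\E\big[\widehat G(u)-G(u)\big],\qquad B=\tau\E d(u),\qquad H=\E\log\frac{\rho_S(u)}{\nu(u)} .
\]
The term $A$ measures overfitting. We show that the new potential is at most $A$ plus a logarithmic term, and then that $A\le V'/2+2b$.

All sums below converge because $\rho_S\le e^{4\tau}\nu$. By Jensen's inequality, every function $F$ on $\cW$ that does not depend on $S$ satisfies
\begin{equation}\label{eq:dv}
\E F(u)-H\le\log\sum_u\nu(u)e^{F(u)} .
\end{equation}
Also $\E_S\widehat G(u)=G(u)$ for each fixed $u$. The definition of $\rho_S$ and the convexity of log-sum-exp therefore give
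\begin{equation}\label{eq:jensen}
\Gamma+A-H=\E\log\sum_u\nu(u)e^{\tau\widehat G(u)}\ge V\ge0 .
\end{equation}

\emph{Step 1: the new potential.}
Let $P(u)=(\ell(u)+1)(\ell(u)+2)$ and $F(u)=\tau G(u)+V_\tau(c^u)-\log P(u)$. Under concatenation, weights multiply and gains add: $G(uu')=G(u)+G_{c^u}(u')$. A word has at most one prefix of each length, and $\sum_{j\ge0}\frac1{(j+1)(j+2)}=1$. Hence
\[
\sum_u\nu(u)e^{F(u)}=\sum_{u,u'}\frac{\nu(uu')e^{\tau G(uu')}}{P(u)}\le e^V .
\]
By \eqref{eq:dv} and \eqref{eq:jensen}, $\E V_\tau(c^u)\le A+\E\log P(u)$.

To bound the last term, apply \eqref{eq:dv} to $\ell(u)/2$. Since $\sum_j(\sqrt e/2)^j<e^2$, we get $\E\ell(u)\le2H+4$. By \eqref{eq:jensen}, $H\le\Gamma+A=\tau\E\widehat G(u)\le4\tau$. So $\E\log P(u)\le2\log(\E\ell(u)+2)\le2\log(14\tau)$, and
\begin{equation}\label{eq:step1}
\E V_\tau(c^u)\le A+2\log(14\tau).
\end{equation}

\emph{Step 2: overfitting is controlled by the distance moved.}
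We have $|g_u|\le4$ and $|g_u(x,y)|\le4|c^u(x)-c(x)|$, so $\E_\omega g_u(\omega)^2\le16d(u)$. Let $\kappa=\tau/m$. Let $\omega'$ be an independent copy of $\omega_1$, and put $Z(u)=g_u(\omega_1)-g_u(\omega')$. Define probability distributions on $\cW$ by
\[
\rho^-(u)\propto\nu(u)\exp\Big(\kappa\sum_{i\ge2}g_u(\omega_i)\Big),\qquad
\rho^t(u)\propto\rho^-(u)\exp\big(\kappa g_u(\omega')+tZ(u)\big),\quad0\le t\le\kappa .
\]
The last exponent lies in $[-4\kappa,4\kappa]$ and $e^{8\kappa}\le2$, so $\frac12\le\rho^t/\rho^-\le2$. Moreover $\rho^\kappa=\rho_S$. Exchanging $\omega_1$ and $\omega'$ turns $\rho^\kappa$ into $\rho^0$ and $Z$ into $-Z$. By this and the symmetry of the $\omega_i$,
\[
\frac A\tau=\E\big[\E_{\rho^\kappa}Z\big]=\frac12\E\big[\E_{\rho^\kappa}Z-\E_{\rho^0}Z\big]
=\frac12\E\int_0^\kappa\operatorname{Var}_{\rho^t}(Z)\,dt\le\kappa\E\big[\E_{\rho^-}Z^2\big].
\]
The distribution $\rho^-$ is independent of $(\omega_1,\omega')$, and $\E Z(u)^2\le32d(u)$ for each fixed $u$. Using $\rho^-\le2\rho_S$, we obtain
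\begin{equation}\label{eq:step2}
A\le64\kappa B\le\gamma B/10 .
\end{equation}

\emph{Step 3: the distance moved is controlled by the old potential.}
The parallelogram law gives $G(\bar u)=G(u)/2+d(u)/4$. Since $u\mapsto\bar u$ is injective and $\nu(\bar u)=e^{-2b}\nu(u)$, applying \eqref{eq:dv} to $\tau G(\bar u)$ gives $\Gamma/2+B/4-H\le V+2b$. Applying it to $(1+\gamma)\tau G(u)$ gives $(1+\gamma)\Gamma-H\le V'$. Combining each with \eqref{eq:jensen},
\[
B\le2\Gamma+4A+8b,\qquad\gamma\Gamma\le V'+A .
\]
If $A\ge0$, these bounds and \eqref{eq:step2} yield $10A\le2V'+6A+8b$, that is, $A\le V'/2+2b$. This also holds if $A<0$. Substitute it in \eqref{eq:step1}.
\end{proof}

\begin{proposition}\label{prop:stage1}
For every $\tau\ge1$ and integer $R\ge1$, $O(R^2\tau)$ examples from $\bar\D$ suffice to produce a model $c$ with
\[
\E V_\tau(c)\le12\tau\,2^{-R}+4b+4\log(39\tau).
\]
\end{proposition}

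\begin{proof}
Let $\gamma=1/R$ and $\tau_i=(1+\gamma)^{R-i}\tau\in[\tau,e\tau]$ for $0\le i\le R$. Start from any model $c_0$. Obtain $c_i$ from $c_{i-1}$ by a Gibbs step with parameters $(\tau_i,\lceil640R\tau_i\rceil)$ on fresh examples. By Lemma~\ref{lem:half},
\[
\E V_{\tau_i}(c_i)\le\tfrac12\E V_{\tau_{i-1}}(c_{i-1})+2b+2\log(39\tau).
\]
Since $V_{\tau_0}(c_0)\le4e\tau+\log2\le12\tau$, the model $c_R$ satisfies the claim.
\end{proof}

\subsection{Second stage: testing and correcting}

The second stage keeps each batch of examples until that batch causes a correction. This is a simple form of holdout reuse \citep{DFHPRR15}.

\begin{proof}[Proof of Theorem~\ref{th:tests}]
Set
\[
\tau=\frac{2pb}{\theta\delta},\qquad R=\Big\lceil\log_2\frac2{\theta\delta}\Big\rceil,\qquad
T=\Big\lfloor\frac{4p}{\theta\delta}\Big\rfloor+1,\qquad n=\Big\lceil\frac{144}{\theta\delta}\log\frac{2pT^3}\beta\Big\rceil .
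\]
Let $c_*$ be the model given by Proposition~\ref{prop:stage1}. Then $\E V_\tau(c_*)\le12pb+4b+4\log(39\tau)=O(b(p+R))$.

Set $c=c_*$ and draw a batch of $n$ examples from each source. Then repeat the following round at most $T$ times.
\begin{enumerate}
\item For each $k$, let $\widehat e_k$ be the mean of $Q_k(c)(x)\cdot(\psi(y)-c(x))$ over the current batch of source $k$. Let $t_k=\theta v_k(c)+\delta$, which the learner knows. Test $k$ \emph{fails} if $\widehat e_k>3t_k/4$.
\item If no test fails, return $c$. Otherwise let $k$ be the smallest failing index. Replace $c$ by $c^k$, and replace the batch of source $k$ by a fresh one.
\end{enumerate}
If nothing has been returned after $T$ rounds, return the current model.

\emph{Accuracy of the tests.}
Call a batch from source $k$ \emph{accurate} for $c$ if $|\widehat e_k-e_k(c)|\le t_k/4$. For a fixed $c$, the summands have mean $e_k(c)$, absolute value at most $2$, and variance at most $4v_k(c)\le4t_k/\theta$. By Bernstein's inequality, the batch is inaccurate with probability at most
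\[
2\exp\Big(-\frac{nt_k^2/16}{8t_k/\theta+2t_k/3}\Big)\le2e^{-n\theta\delta/144}\le\frac\beta{pT^3}.
\]
Imagine all batches drawn in advance, independently of the first stage. Fix $k$ and $i\le T$. Consider the modified run in which every test on the $i$th batch of source $k$ is declared to pass. The at most $T$ models tested in this run are independent of that batch.

In a round of the real run that uses this batch without replacing it, either test $k$ passes or a test with smaller index fails. In both cases the modified run takes the same action. So every model that the real run tests on this batch is also tested in the modified run. A union bound over $k$, $i$ and the rounds shows that all tests of the real run are accurate, except with probability $\beta/T$.

\emph{Correctness.}
Suppose that all tests are accurate. If test $k$ fails, then $e_k(c)>t_k/2$, and by \eqref{eq:gain} the correction lowers $\|c-f\|^2$ by at least $\theta\delta/p$. As $\|c_*-f\|^2\le4$, there are fewer than $T$ corrections. So the output passes every test. It then satisfies $e_k(c)\le t_k$ for all $k$, which is \eqref{eq:goal}.

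\emph{Number of examples.}
Let $J$ be the number of corrections, and let $u\in\cW$ be the word formed by their indices. If all tests are accurate, then
\[
V_\tau(c_*)\ge\tau G_{c_*}(u)-bJ\ge\tau J\theta\delta/p-bJ=bJ .
\]
Otherwise $J\le T$. Hence $\E J\le\E V_\tau(c_*)/b+1=O(p+R)$. Since $n=O((\log(p/\beta)+R)/(\theta\delta))$, the expected number of examples is
\[
O(R^2\tau)+(p+\E J)\,n=O\Big(\frac{R^2\,p\log(p/\beta)}{\theta\delta}\Big).\qedhere
\]
\end{proof}

\subsection{An efficient averaged combination}

The procedure above samples from a Gibbs distribution over words and solves a fixed-point problem for each model it visits. We make no claim about its running time. If an average of combinations is an acceptable output, the problem is much easier. The following algorithm averages the iterates of exponential weights over the sources, in the manner of \citet{HJZ22} and \citet{DMMM25}. Its use of curvature follows the analysis of specialist experts by \citet{FSSW97}. We include it because it shows that Theorem~\ref{th:lower} is tight.

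Let $\eta=\delta/4$, $\theta=\max(\sigma,\delta/4)$, $\kappa=2\theta/9$ and $n=\lceil18\log(2p/\beta)/(\theta\delta)\rceil$. For $t=1,\dots,n$, define $z^t\in\Delta$ by $z_k^t\propto\exp(\kappa\sum_{s<t}\zeta_{s,k})$. Then draw one example $(x,y)$ from each source $k$ and set
\[
\zeta_{t,k}=q_k^{z^t}(x)\cdot\psi(y)+\tfrac\theta2\,|q_k^{z^t}(x)|^2 .
\]

\begin{proposition}\label{prop:avg}
Under the assumptions of Theorem~\ref{th:main} on $L$, $\delta$ and $\beta$, this algorithm uses $O\big(\frac{p\log(p/\beta)}{\delta(\sigma+\delta)}\big)$ examples. With probability at least $1-\beta$, the predictor $h=\frac1n\sum_th_{z^t}^\eta$ satisfies $\cL(\D_k,h)\le\cL(\D_k,h_k)+\delta$ for all $k$.
\end{proposition}

The proof is in Appendix~\ref{app}.

\section{Conclusion}

The robust distribution-weighted combination has $p$ parameters and must satisfy a constraint on each of $p$ sources, yet it can be learned from $O(\log p)$ labels per source on average, for every fixed accuracy and confidence. With unrestricted outputs, the guarantee $\e+\delta$ costs $\Theta(p\log(p/\beta)/\delta)$ labels for the squared loss and $\Theta(p\log(p/\beta)/\delta^2)$ for the absolute loss. Insisting on a single combination costs at most a further factor $O(\log^2(2/\delta))$. We do not know whether this factor is necessary.

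\begin{thebibliography}{99}\small

\bibitem[Bousquet and Elisseeff(2002)]{BE02}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem[Catoni(2007)]{Catoni07}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.

\bibitem[Cortes et~al.(2021)]{CMSZ21}
C.~Cortes, M.~Mohri, A.~T. Suresh, and N.~Zhang. A discriminative technique for multiple-source adaptation. In \emph{ICML}, 2021.

\bibitem[Cortes et~al.(2026)]{CMZ26}
C.~Cortes, M.~Mohri, and Y.~Zhong. A theoretical framework for modular learning of robust generative models. arXiv:2602.17554, 2026.

\bibitem[Dann et~al.(2025)]{DMMM25}
C.~Dann, Y.~Mansour, T.~V. Marinov, and M.~Mohri. Principled model routing for unknown mixtures of source domains. In \emph{NeurIPS}, 2025.

\bibitem[Dwork et~al.(2015)]{DFHPRR15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.

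\bibitem[Dwork et~al.(2021)]{DKRRY21}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[Foster et~al.(2019)]{FSSSSW19}
D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019.

\bibitem[Freund et~al.(1997)]{FSSW97}
Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.

\bibitem[Gopalan et~al.(2023)]{GHKRW23}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem[Haghtalab et~al.(2022)]{HJZ22}
N.~Haghtalab, M.~I. Jordan, and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. In \emph{NeurIPS}, 2022.

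\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR18}
U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Hoffman et~al.(2017)]{HMZ17}
J.~Hoffman, M.~Mohri, and N.~Zhang. Multiple-source adaptation for regression problems. arXiv:1711.05037, 2017.

\bibitem[Hoffman et~al.(2018)]{HMZ18}
J.~Hoffman, M.~Mohri, and N.~Zhang. Algorithms and theory for multiple-source adaptation. In \emph{NeurIPS}, 2018.

\bibitem[Mansour et~al.(2008)]{MMR08}
Y.~Mansour, M.~Mohri, and A.~Rostamizadeh. Domain adaptation with multiple sources. In \emph{NIPS}, 2008.

\bibitem[Mansour et~al.(2009)]{MMR09}
Y.~Mansour, M.~Mohri, and A.~Rostamizadeh. Multiple source adaptation and the R\'enyi divergence. In \emph{UAI}, 2009.

\bibitem[Noarov and Roth(2026)]{NR26}
G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

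\bibitem[Peng(2024)]{Peng24}
B.~Peng. The sample complexity of multi-distribution learning. In \emph{COLT}, 2024.

\bibitem[Zemer et~al.(2026)]{ZMF26}
N.~Zemer, Y.~Mansour, and S.~Fine. Convex information-theoretic formulation for source-free multiple-source domain adaptation. arXiv:2612.35825, 2026.

\bibitem[Zhang et~al.(2024)]{ZZCDL24}
Z.~Zhang, W.~Zhan, Y.~Chen, S.~S. Du, and J.~D. Lee. Optimal multi-distribution learning. In \emph{COLT}, 2024. arXiv:2312.05134.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{th:distinct}]
Let $s=2\sqrt{10}$, so that $L/s$ has the form \eqref{eq:factor}. Tag each input with the index of its source. On $\cX\times[p]$ the sources have disjoint supports, so they share a conditional distribution. We regard $h_z^\eta$, defined from the original marginals, as a function on $\cX\times[p]$ that ignores the tag.

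For a model $c$ on $\cX\times[p]$, let $F_k^c(z)=s\langle\phi\circ h_z^\eta,c\rangle_k$. By Lemma~\ref{lem:fixed}(i), choose $z=z(c)$ with $F_k^c(z)\le\sum_jz_jF_j^c(z)$ for all $k$. List each source twice, and give its two copies the tests $\pm\phi\circ h_{z(c)}^\eta$. Apply Theorem~\ref{th:tests} to these $2p$ sources, with both $\theta$ and the accuracy equal to $\delta/(8s)$. With probability at least $1-\beta$, the vector $z=z(c)$ satisfies $|\cL(\D_k,h_z^\eta)-F_k^c(z)|\le\delta/4$ for all $k$. Hence
\begin{equation}\label{eq:equal}
\max_k\cL(\D_k,h_z^\eta)\le\sum_kz_k\cL(\D_k,h_z^\eta)+\delta/2 .
\end{equation}

Fix $g\colon\cX\to[0,1]$ and $x\in\cX$. Omit the argument $x$ and write $\bar\mu=\sum_kw_k^z\mu_k$. Then
\[
\sum_kw_k^z(h_z^\eta-\mu_k)^2=(h_z^\eta-\bar\mu)^2+\sum_kw_k^z(\bar\mu-\mu_k)^2
\le\sum_kw_k^z\big[(h_k-\mu_k)^2+(g-\mu_k)^2\big].
\]
Here we used Jensen's inequality for the first term, and the fact that the mean minimizes the squared deviation for the second. Apply \eqref{eq:smooth} with $B=2$. Since $\cL(\D_k,h)-\E_{\D_k}(h-\mu_k)^2$ does not depend on $h$,
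\[
\sum_kz_k\cL(\D_k,h_z^\eta)\le\sum_kz_k\big[\cL(\D_k,h_k)+\E_{\D_k}(g-\mu_k)^2\big]+2\eta .
\]
Together with \eqref{eq:equal} and $2\eta=\delta/2$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Construction.}
Let $m=\lfloor p/4\rfloor$ and $\cX=([m]\times[3])\cup\{x_0\}$. The conditional distributions are indexed by $I\in[3]^m$. Put $\xi(j,I_j)=1$ for each $j$ and $\xi=-1$ at all other points, and let $\Pr(y=1\mid x)=\frac12+s\xi(x)$. We represent a predictor $h$ by a function $a$ as follows.
\begin{itemize}
\item For the squared loss, let $s=4\sqrt\delta$, $r=\frac89$ and $h=\frac12+sa$. The loss is $\frac14-s^2+s^2\E(a-\xi)^2$.
\item For the absolute loss, let $s=5\delta$, $r=\frac23$ and $h=\frac{1+a}2$, so that $|a|\le1$. The loss is $\frac12-s\E[a\xi]$.
\end{itemize}
In both cases $s\le1/4$. Each block $j\in[m]$ has four sources. For $i\in[3]$, the $i$th has mass $r$ at $(j,i)$ and $1-r$ at $x_0$, and its predictor has $a=0$ at $(j,i)$ and $a=-1$ elsewhere. The fourth is uniform on $\{j\}\times[3]$. Its predictor is $a\equiv-\frac13$ for the squared loss and $a\equiv-1$ for the absolute loss. Any remaining sources are duplicates. For every $I$, each source predictor has $\E(a-\xi)^2=\frac89$, respectively $\E[a\xi]=\frac13$, on its own source. This defines $\e$.

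\emph{No predictor suits all three values of $I_j$.}
Suppose that $h$ has loss at most $\e+\delta$ on the four sources of block $j$ for each value of $I_j$, and write $a_i=a(j,i)$. We use the $i$th source with $I_j=i$, and the fourth source averaged over $I_j$. Under this average, each $\xi(j,i)$ has mean $-\frac13$ and variance $\frac89$.

For the squared loss, the first condition gives $\frac89(1-a_i)^2\le\frac89+\frac1{16}$, so $a_i\ge-\frac9{256}$. The second gives $\frac13\sum_i(a_i+\frac13)^2\le\frac1{16}$. These are incompatible, since $\frac13-\frac9{256}>\frac14$.

For the absolute loss, the first condition gives $\frac23a_i+\frac13\ge\frac13-\frac15$, so $a_i\ge-\frac3{10}$. The second gives $\frac13\sum_ia_i\le-\frac25$. These are also incompatible.

\emph{Counting examples.}
We use a standard likelihood-ratio argument. Draw $I$ uniformly. Let $N$ be the number of examples, and let $N_j$ be the number with input in $\{j\}\times[3]$. We may assume that $\E N<\infty$. Condition on the whole transcript, including the learner's randomness. The likelihood factorizes over the blocks, so the $I_j$ are conditionally independent, with posteriors $P_j$.

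Let $\chi_j=\min_iP_j(i)$ and $\Sigma=\sum_j\chi_j$. The output is unsuitable for at least one value of each $I_j$, so the conditional probability of success is at most $\prod_j(1-\chi_j)\le e^{-\Sigma}$. Thus $\E[1-e^{-\Sigma}]\le\beta$. Since $1-e^{-4\beta}\ge2\beta$, we have $\Sigma\le4\beta$ with probability at least $1/2$. The inequality of arithmetic and geometric means then gives
\[
\E\sum_j\log\frac1{\chi_j}\ge\frac m2\log\frac m{4\beta}.
\]

For an upper bound, fix $i\in[3]$ and write
\[
\E\log\frac1{P_j(i)}=\E\log\frac1{P_j(I_j)}+\E\log\frac{P_j(I_j)}{P_j(i)}\le\log3+16s^2\E N_j .
\]
The first term is a conditional entropy. The second is the expected log-likelihood ratio of the labels seen in block $j$. Given $I$, the past and the current input, each such label contributes a bounded increment with mean at most $2s\log\frac{1+2s}{1-2s}\le16s^2$. Optional stopping gives the inequality.

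Finally, $\log(1/\chi_j)\le\sum_i\log(1/P_j(i))$. Summing over $j$,
\[
48s^2\,\E N\ge\frac m2\log\frac m{4\beta}-3m\log3 .
\]
For $p\ge p_0$ the right side is $\Omega(p\log(p/\beta))$. Some value of $I$ attains at least the average $\E N$, and substituting the value of $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Let $r_{t,k}=\langle q_k^{z^t},f\rangle_k$ and $v_{t,k}=\|q_k^{z^t}\|_k^2$, and let $\E_t$ denote expectation given the earlier rounds. Then $\E_t\zeta_{t,k}=r_{t,k}+\theta v_{t,k}/2$, $\E_t\zeta_{t,k}^2\le\frac94v_{t,k}$ and $|\kappa\zeta_{t,k}|\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and $\frac94\kappa=\theta/2$,
\[
\E_te^{\kappa\zeta_{t,k}}\le1+\kappa(r_{t,k}+\theta v_{t,k}),\qquad
\E_te^{-\kappa\zeta_{t,k}}\le1-\kappa r_{t,k}\le e^{-\kappa r_{t,k}} .
\]
Lemma~\ref{lem:fixed}(ii) with $c=f$ gives $\sum_kz_k^t(r_{t,k}+\theta v_{t,k})\le\eta+\delta/4=\delta/2$. By induction over the rounds,
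\[
\E\sum_k\exp\Big(\kappa\sum_{t\le n}\zeta_{t,k}\Big)\le p\,e^{n\kappa\delta/2},\qquad
\E\sum_k\exp\Big(\kappa\sum_{t\le n}(r_{t,k}-\zeta_{t,k})\Big)\le p .
\]
Apply Markov's inequality to each sum. With probability at least $1-\beta$, for all $k$,
\[
\frac1n\sum_{t\le n}r_{t,k}\le\frac\delta2+\frac{2\log(2p/\beta)}{\kappa n}\le\delta .
\]
The claim follows from \eqref{eq:excess} and the convexity of $L$.
\end{proof}

\end{document}
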